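\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.7cm]{geometry}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\hess}{hess}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Log}{Log}
\newcommand{\M}{\mathbb M}
\newcommand{\PC}{\mathcal P_C}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{The Projection Arc on Hadamard Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:}
Projected gradient methods measure stationarity by the length $r(t)$ of the projected step with stepsize $t$. In Euclidean space, $r(t)$ is nondecreasing and $r(t)/t$ is nonincreasing. We determine what remains of these two classical facts on Hadamard manifolds. The second always holds. The first holds for all closed convex sets if and only if the manifold is a surface or has constant curvature, and for all proximal steps if and only if the manifold is flat. Nevertheless, its failure is bounded independently of curvature and dimension. For $t<s$ one has $r(t)\le(2-t/s)\,r(s)$, and the factor is optimal already for $2\times2$ positive definite matrices. Near stationary points the optimal factor drops to $2/\sqrt{3+t/s}$. This follows from an exact formula for the worst ratio along any given geodesic. We also prove that the projection arc converges or escapes to infinity as $t\to\infty$, and we derive curvature-free complexity bounds for the Armijo rule along the arc.

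\medskip
\noindent{\bf Keywords:} Hadamard manifolds; projection arc; stationarity measure; proximal mapping; rigidity.

\section{Introduction}

Let $C$ be a closed convex subset of a Hadamard manifold $\M$, let $f:\M\to\mathbb R$ be of class $C^1$, and consider the problem
\begin{equation}\label{eq:prob}
\min\{f(p):\ p\in C\}.
\end{equation}
At a point $p\in C$, with $v=-\grad f(p)$, the \emph{projection arc} and its \emph{residual} are
\[
z(t):=\PC(\exp_p(tv)),\qquad r(t):=d(p,z(t)),\qquad t>0.
\]
The residual vanishes exactly when $p$ is stationary. Ferreira, Gon\c calves, Gonz\'alez and Louzeiro~\cite{FGGL} express the stopping test and the complexity bound of their backtracking scheme through $r(t_k)$. In that scheme $t_k$ is chosen freely, separately from the line search, and their experiments allow it to range from $10^{-4}$ to $10^2$. The measure of stationarity therefore changes from one iteration to the next. We ask how these measures compare. In particular, \emph{can a longer gradient step produce a shorter projected step, and by how much?}

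In Euclidean space it cannot, because
\begin{equation}\label{eq:euclid}
\frac ts\,r(s)\le r(t)\le r(s),\qquad 0<t<s.
\end{equation}
These inequalities are standard tools in the analysis of line searches and stopping tests. On Hadamard manifolds we obtain the following answer.

\begin{itemize}
\item The left inequality in \eqref{eq:euclid} always holds, and the right one holds with the factor $2-t/s$ (Theorem~\ref{th:global}). This factor is optimal on the manifold $\mathbb P^n$ of symmetric positive definite (SPD) matrices for every $n\ge2$ (Theorem~\ref{th:sharp}). Monotonicity fails even for the set $\{X\succeq\alpha I\}$ used in \cite{FGGL} (Proposition~\ref{pr:loewner}).

\item For given $p,v,t,s$, we compute the worst ratio $r(t)/r(s)$ over all convex sets in the limit of small residuals (Theorem~\ref{th:local}). It never exceeds $2/\sqrt{3+t/s}$, and this bound is optimal (Corollary~\ref{co:local} and Proposition~\ref{pr:warped}).

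\item The residual is nondecreasing for all $C,p,v$ if and only if $\M$ is a surface or has constant curvature. For proximal steps, the same property characterizes Euclidean space (Theorem~\ref{th:rigid}).

\item Despite the loss of monotonicity, the arc converges or escapes to infinity as $t\to\infty$ (Theorem~\ref{th:limit}). Moreover, the Armijo rule along the arc has a complexity bound that requires no curvature bound, coercivity or Lipschitz gradient (Theorem~\ref{th:armijo}).
\end{itemize}

\noindent{\bf Related work.}
The left inequality in \eqref{eq:euclid} is due to Gafni and Bertsekas~\cite{GB}; see also Calamai and Mor\'e~\cite{CM}. For the right one see Toint~\cite{Toint}, and for the proximal versions see \cite{Nesterov} and \cite[Theorem~10.9]{Beck}. Intrinsic projected and proximal gradient methods on manifolds are analyzed in \cite{BFNZ,BJJP,Feng,FGGL,MRCP}, and retraction-based methods in \cite{XuWu}. In particular, \cite{BJJP} extends several results of \cite[Chapter~10]{Beck} under curvature bounds and a Lipschitz condition. As reported in \cite{FGGL}, Bento and Santiago treat non-Lipschitz gradients under coercivity. We know of no earlier study of \eqref{eq:euclid} on Hadamard manifolds.

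The closest geometric results concern the functions $q\mapsto\ip{e}{\log_pq}$. The half-spaces that they define are convex in constant curvature~\cite{FLN}, whereas convexity of the functions themselves forces flatness~\cite{KLLN}. The first observation is the idea behind the sufficiency part of Theorem~\ref{th:rigid}. We borrow two further ideas: the resolvent identity \cite[Section~2.2]{Bacak} in Theorem~\ref{th:global}, and the outline of the Euclidean analysis of \cite{CM} in Theorem~\ref{th:armijo}.

Section~\ref{sec:pre} collects the background. Section~\ref{sec:arc} contains the results on the arc, and Section~\ref{sec:alg} applies them to algorithms. Section~\ref{sec:ex} gives the examples that show optimality, and Section~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}

Our references for Riemannian and metric geometry are \cite{BH,Sakai}. The Hadamard manifold $\M$ is smooth and has finite dimension at least two. Convexity always means geodesic convexity. We write $\log_p=\exp_p^{-1}$, denote by $\gamma_{pq}:[0,1]\to\M$ the geodesic from $p$ to $q$, and by $P_{pq}$ the parallel transport along it. The Jacobi operator is $R_v:=R(\cdot,v)v$, so that $\ip{R_ve}{e}$ is a sectional curvature when $v,e$ are orthonormal.

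The following comparison inequalities are standard.

\begin{lemma}
For all $x,y,z\in\M$ and $\theta\in[0,1]$,
\begin{align}
d^2(y,z)&\ge d^2(x,y)+d^2(x,z)-2\ip{\log_xy}{\log_xz},\label{eq:cos}\\
d^2(z,\gamma_{xy}(\theta))&\le(1-\theta)d^2(z,x)+\theta d^2(z,y)-\theta(1-\theta)d^2(x,y),\label{eq:cn}\\
d(\gamma_{xz}(\theta),\gamma_{yz}(\theta))&\le(1-\theta)d(x,y).\label{eq:bus}
\end{align}
\end{lemma}

Adding \eqref{eq:cos} at the vertices $x$ and $z$ gives
\begin{equation}\label{eq:two}
d^2(x,z)\le\ip{\log_xy}{\log_xz}+\ip{\log_zy}{\log_zx}.
\end{equation}

\subsection{Metric Projection and Proximal Mapping}

Throughout, $h:\M\to\mathbb R\cup\{+\infty\}$ is proper, lower semicontinuous and convex. For $\tau>0$, let $J_\tau(y)$ be the unique minimizer of $h+d^2(\cdot,y)/(2\tau)$. If $h$ is the indicator function of $C$, then $J_\tau=\PC$ for every $\tau$; we call this the \emph{projection case}. For the next lemma, see \cite[Section~2.2]{Bacak} and \cite{FO}.

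\begin{lemma}\label{le:prox}
The mapping $J_\tau$ is nonexpansive, and $J_\tau(p)\to p$ as $\tau\downarrow0$ for $p\in\dom h$. Moreover, $z=J_\tau(y)$ if and only if
\begin{equation}\label{eq:opt}
h(q)\ge h(z)+\frac1\tau\ip{\log_zy}{\log_zq},\qquad\forall\,q\in\M.
\end{equation}
\end{lemma}

Given $p\in\dom h$ and $v\in T_p\M$, we set
\[
\gamma(\tau):=\exp_p(\tau v),\qquad z(\tau):=J_\tau(\gamma(\tau)),\qquad r(\tau):=d(p,z(\tau)).
\]
Whenever two stepsizes $0<t<s$ are compared, $\lambda:=t/s$. Replacing $(v,h)$ by $(cv,ch)$ with $c>0$ replaces $z(\tau)$ by $z(c\tau)$. Thus a statement about all $v$ and all $h$, or all $v$ and all $C$, depends on $t,s$ only through $\lambda$.

\subsection{SPD manifold}

The manifold $\mathbb P^n$ carries the metric $\ip UV_X=\operatorname{tr}(X^{-1}UX^{-1}V)$. Its geodesics are the curves $G\diag(e^{\tau v_1},\dots,e^{\tau v_n})G^\top$ with $G$ invertible, and
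\[
\log_ZX=Z^{1/2}\Log(Z^{-1/2}XZ^{-1/2})Z^{1/2}.
\]
The manifold $\mathbb P^2$ is isometric to $\mathbb H^2\times\mathbb R$, where $\mathbb H^2$ is the hyperbolic plane of curvature $-1/2$. It is totally geodesic in $\mathbb P^n$ through $X\mapsto\diag(X,I)$. By \cite{FGGL}, the projection onto $\{X\succeq\alpha I\}$ keeps the eigenvectors of a matrix and replaces each eigenvalue $y$ by $\max\{y,\alpha\}$.

\section{The Projection Arc on Hadamard Manifolds}\label{sec:arc}

\subsection{Comparison of Two Step Sizes}

We begin with the substitute for \eqref{eq:euclid}. Its left inequality is an equality when $C=\M$. Section~\ref{sec:ex} shows that the right one cannot be improved either.

\begin{theorem}\label{th:global}
For all $h,p,v$ and $0<t<s$, we have $d(z(t),z(s))\le(1-t/s)\,r(s)$. Consequently,
\begin{equation}\label{eq:global}
\frac ts\,r(s)\le r(t)\le\Big(2-\frac ts\Big)r(s).
\end{equation}
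\end{theorem}

\begin{proof}
Put $x:=z(s)$ and $y:=\exp_x(\lambda\log_x\gamma(s))$. Since $t^{-1}\log_xy=s^{-1}\log_x\gamma(s)$, condition \eqref{eq:opt} shows that $x=J_t(y)$. The points $\gamma(t)$ and $y$ have parameter $\lambda$ on the geodesics from $p$ and from $x$ to $\gamma(s)$. By nonexpansiveness and \eqref{eq:bus},
\[
d(z(t),z(s))\le d(\gamma(t),y)\le(1-\lambda)d(p,x).
\]
The triangle inequality now gives $|r(t)-r(s)|\le(1-\lambda)r(s)$.
\end{proof}

\subsection{Behavior Near Stationary Points}

Small residuals are governed by the operators $A_\tau$ and $D$ on $T_p\M$ defined by
\[
\Phi_\tau:=\frac1{2\tau}d^2(\cdot,\gamma(\tau)),\qquad A_\tau:=\hess\Phi_\tau(p),\qquad D:=A_t-A_s.
\]
Note that $\grad\Phi_\tau(p)=-v$ for every $\tau$. By the second variation formula, $A_\tau e=-V'(0)$, where $V$ is the Jacobi field along $\gamma$ with $V(0)=e$ and $V(\tau)=0$. In particular $A_\tau v=v/\tau$, so $A_\tau$ and $D$ preserve $v^\perp$.

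\begin{lemma}\label{le:A}
We have $A_\tau\succeq\tau^{-1}I$ and $0\prec D\preceq t^{-1}(1-\lambda)I$. Moreover,
\begin{equation}\label{eq:taylor}
A_\tau=\frac1\tau I-\frac\tau3R_v+O(\tau^2)\qquad(\tau\downarrow0).
\end{equation}
\end{lemma}

\begin{proof}
The number $\ip{A_\tau e}e$ is the minimum of the index form $\int_0^\tau(\|V'\|^2-\ip{R_{\gamma'}V}V)$ over piecewise smooth fields with $V(0)=e$ and $V(\tau)=0$. It is attained only by the Jacobi field. Nonpositive curvature gives $A_\tau\succeq\tau^{-1}I$. For $e\ne0$, the minimizer on $[0,t]$, extended by zero, is admissible on $[0,s]$ and is not a Jacobi field. Hence $D\succ0$.

By \eqref{eq:cn}, for every $q\in\M$,
\[
d^2(q,\gamma(t))\le(1-\lambda)d^2(q,p)+\lambda d^2(q,\gamma(s))-\lambda(1-\lambda)s^2\|v\|^2,
\]
with equality at $q=p$. Comparing the Hessians at $p$ gives $tA_t\preceq(1-\lambda)I+tA_s$.

Finally, in a parallel frame the Jacobi field is $V(x)=(1-x/\tau)e+O(\tau^2)$. Taylor's formula and the Jacobi equation give
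\[
-V'(0)=\frac e\tau-\int_0^\tau\Big(1-\frac x\tau\Big)R_{\gamma'(x)}V(x)\,dx,
\]
and \eqref{eq:taylor} follows.
\end{proof}

The next lemma describes the limiting positions of $z(t)$ and $z(s)$. It assumes no regularity of the convex sets or functions.

\begin{lemma}\label{le:blow}
Fix $0<t<s$. Let $z_j,r_j$ correspond to data $(h_j,p_j,v_j)$ such that $(p_j,v_j)\to(p,v)$ and $0<\varepsilon_j:=r_j(s)\to0$. Then there are $w,e\in T_p\M$ such that, along a subsequence,
\[
\varepsilon_j^{-1}\log_{p_j}z_j(s)\to w,\qquad\varepsilon_j^{-1}\log_{p_j}z_j(t)\to w-e,
\]
and
\begin{equation}\label{eq:feas}
\|w\|=1,\qquad\ip{A_te}e\le\ip{Dw}e.
\end{equation}
If all $h_j$ are indicator functions, then also $e\perp v$.
\end{lemma}

\begin{proof}
Both rescaled sequences are bounded by Theorem~\ref{th:global}, so we may assume that they converge. Let $\Phi^j_\tau$ correspond to $(p_j,v_j)$, and let $c_j:[0,1]\to\M$ be the geodesic from $z_j(t)$ to $z_j(s)$. In a chart around $p$ one has $\log_xy=y-x+O(|y-x|^2)$. Hence $c_j'/\varepsilon_j\to e$ uniformly on $[0,1]$. Condition \eqref{eq:opt} at the two endpoints reads
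\begin{equation}\label{eq:ends}
(\Phi^j_s\circ c_j)'(1)\le h_j(z_j(t))-h_j(z_j(s))\le(\Phi^j_t\circ c_j)'(0).
\end{equation}
It follows that
\[
\int_0^1\ip{\hess\Phi^j_t\,c_j'}{c_j'}
=(\Phi^j_t\circ c_j)'(1)-(\Phi^j_t\circ c_j)'(0)
\le\ip{\grad(\Phi^j_t-\Phi^j_s)(z_j(s))}{c_j'(1)}.
\]
The field $\grad(\Phi^j_t-\Phi^j_s)$ vanishes at $p_j$ and depends smoothly on $(p_j,v_j)$. Thus its value at $z_j(s)$, divided by $\varepsilon_j$, tends to $Dw$. Dividing the last display by $\varepsilon_j^2$ gives \eqref{eq:feas}.

For indicator functions, the middle term of \eqref{eq:ends} is zero. Dividing \eqref{eq:ends} by $\varepsilon_j$ then gives $-\ip ve\le0\le-\ip ve$ in the limit.
\end{proof}

For fixed $p$, $v\ne0$ and $t<s$, define
\[
\Theta_{\rm proj}:=\lim_{\varepsilon\downarrow0}\ \sup\Big\{\frac{r(t)}{r(s)}:\ C\ni p\text{ closed and convex},\ 0<r(s)\le\varepsilon\Big\}.
\]
Define $\Theta_{\rm prox}$ in the same way, with the supremum over all $h$ that are finite at $p$. The short segments $C=\gamma([0,\varepsilon])$ show that both numbers are at least one. They can be computed exactly.

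\begin{theorem}\label{th:local}
Let $(\Theta,E)$ be either $(\Theta_{\rm proj},v^\perp)$ or $(\Theta_{\rm prox},T_p\M)$. Then
\begin{equation}\label{eq:formula}
\Theta=\max\big\{\|w-e\|:\ w,e\in E,\ \|w\|=1,\ \ip{A_te}e\le\ip{Dw}e\big\}.
\end{equation}
Let $a_-\le a_+$ be the extreme eigenvalues of $A_t|_E$, and let $m-\delta\le m+\delta$ be those of $D|_E$. Then
\begin{equation}\label{eq:twosided}
1+\frac{\delta^2}{m(2a_+-m)}\le\Theta^2\le1+\frac{\delta^2}{m(2a_--m)}.
\end{equation}
In particular, $\Theta=1$ if and only if $D|_E$ is a multiple of the identity.
\end{theorem}

\begin{proof}
Let $Q$ be the maximum in \eqref{eq:formula}. It is attained because $A_t\succ0$, and $Q\ge1$ because $e=0$ is feasible.

\smallskip\noindent\emph{Step 1: $\Theta\le Q$.}
For $\Theta_{\rm prox}$ this is Lemma~\ref{le:blow}. In the projection case, that lemma gives $w$ and $e\perp v$ satisfying \eqref{eq:feas}, with $\Theta=\|w-e\|$. Write $w=w^\perp+w^\parallel$ with $w^\parallel\in\mathbb Rv$ and $w^\perp\perp v$. Then $\ip{Dw}e=\ip{Dw^\perp}e$, so $\|w^\perp-e\|\le Q\|w^\perp\|$ by homogeneity (if $w^\perp=0$, then $e=0$). Hence $\|w-e\|^2\le Q^2\|w^\perp\|^2+\|w^\parallel\|^2\le Q^2$.

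\smallskip\noindent\emph{Step 2: $\Theta\ge Q$.}
Take a feasible pair with $e\neq0$. After multiplying $e$ by a factor slightly smaller than one, we may assume that $y:=Dw-A_te$ satisfies $\ip ye>0$. The operator
\[
B:=I-\frac{e\otimes e}{\|e\|^2}+\frac{y\otimes y}{\ip ye}
\]
is positive definite, preserves $E$, and maps $e$ to $y$. Therefore
\begin{equation}\label{eq:u}
u:=(A_s+B)w=(A_t+B)(w-e)\in E.
\end{equation}
In normal coordinates $x$ at $p$, put $\psi_\varepsilon(x):=\ip{v-\varepsilon u}x+\frac12\ip{Bx}x$. Its Riemannian Hessian at $p$ is $B$. Hence there is a closed ball $U$ centered at $p$ on which $\psi_\varepsilon$ is convex for all $|\varepsilon|\le1$. The coordinate gradients are
\[
\nabla\Phi_\tau(x)=-v+A_\tau x+O(\|x\|^2),\qquad\nabla\psi_\varepsilon(x)=v-\varepsilon u+Bx.
\]

In the proximal case, let $h$ equal $\psi_\varepsilon$ on $U$ and $+\infty$ elsewhere. The implicit function theorem, applied to $\nabla\Phi_\tau+\nabla\psi_\varepsilon=0$, gives a critical point of $\Phi_\tau+h$ near $p$. By convexity this point is $z(\tau)$, and
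\begin{equation}\label{eq:ift}
\log_pz(\tau)=\varepsilon(A_\tau+B)^{-1}u+O(\varepsilon^2),\qquad\tau\in\{t,s\}.
\end{equation}

In the projection case, let $C:=\{q\in U:\psi_\varepsilon(q)\le0\}$, which contains $p$. Consider the system
\[
\nabla\Phi_\tau(x)+\nu\nabla\psi_\varepsilon(x)=0,\qquad\psi_\varepsilon(x)=0
\]
near its solution $(x,\nu,\varepsilon)=(0,1,0)$. Its linearization with respect to $\varepsilon$ is
\[
(A_\tau+B)\dot x+\dot\nu v=u,\qquad\ip v{\dot x}=0.
\]
This linear system is nonsingular. Since $A_\tau+B$ preserves $v^\perp$, its solution is $\dot\nu=0$, $\dot x=(A_\tau+B)^{-1}u$. For small $\varepsilon$ we thus obtain a solution of the nonlinear system with $\nu>0$. It minimizes the convex function $\Phi_\tau+\nu\psi_\varepsilon$ on $U$ and satisfies $\psi_\varepsilon=0$, so it minimizes $\Phi_\tau$ on $C$. Hence \eqref{eq:ift} holds again.

In both cases, \eqref{eq:u} and \eqref{eq:ift} give $r(s)\to0$ and $r(t)/r(s)\to\|w-e\|$ as $\varepsilon\downarrow0$. This proves \eqref{eq:formula}.

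\smallskip\noindent\emph{Step 3: proof of \eqref{eq:twosided}.}
Lemma~\ref{le:A} gives $0\le\delta<m<a_-$. Let $(w,e)$ be feasible and put $\ell:=\|e\|$. Since $\|D|_E-mI\|=\delta$, we have $a_-\ell^2\le m\ip we+\delta\ell$. Thus
\[
\|w-e\|^2\le1+\frac{2\delta\ell-(2a_--m)\ell^2}m\le1+\frac{\delta^2}{m(2a_--m)}.
\]
For the lower bound we may assume $\delta>0$. Let $u_\pm\in E$ be unit eigenvectors of $D$ for $m\pm\delta$. Set $\ell:=\delta/(2a_+-m)$, and choose $\phi$ with $\cos2\phi=(a_+\ell-\delta)/m$, a number in $[-1,0]$. Take
\[
w:=\cos\phi\,u_++\sin\phi\,u_-,\qquad e:=\ell(\cos\phi\,u_+-\sin\phi\,u_-).
\]
Then $\ip{Dw}e=\ell(m\cos2\phi+\delta)=a_+\ell^2\ge\ip{A_te}e$, so the pair is feasible. Finally, $\|w-e\|^2=1-2\ell\cos2\phi+\ell^2$ equals the left side of \eqref{eq:twosided}.
\end{proof}

We deduce a bound that does not depend on the manifold. It applies, for instance, along any feasible sequence of nonstationary points converging to a stationary point of \eqref{eq:prob}.

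\begin{corollary}\label{co:local}
Under the assumptions of Lemma~\ref{le:blow},
\[
\limsup_{j\to\infty}\frac{r_j(t)}{r_j(s)}\le\frac2{\sqrt{3+t/s}}.
\]
\end{corollary}

\begin{proof}
By Lemma~\ref{le:blow}, the upper limit equals $\|w-e\|$ for a pair satisfying \eqref{eq:feas}. We apply the first estimate of Step~3 with $E=T_p\M$, which is also valid when $v=0$. Lemma~\ref{le:A} gives $a_-\ge1/t$ and $\delta\le(1-\lambda)/(2t)$. Also, $m(2a_--m)\ge\delta(2a_--\delta)$ because $\delta<m<a_-$. Hence
\[
\|w-e\|^2\le1+\frac\delta{2a_--\delta}\le1+\frac{1-\lambda}{3+\lambda}=\frac4{3+\lambda}.\qedhere
\]
\end{proof}

For short steps, the failure of monotonicity measures the anisotropy of the curvature.

\begin{corollary}\label{co:short}
Let $\|v\|=1$, let $(\Theta,E)$ be as in Theorem~\ref{th:local}, and let $\kappa$ be the difference between the extreme eigenvalues of $R_v|_E$. For fixed $\lambda=t/s$ and $s\downarrow0$,
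\[
\Theta=1+\frac{\lambda^2(1-\lambda)}{72(1+\lambda)}\,\kappa^2s^4+O(s^5).
\]
\end{corollary}

\begin{proof}
By \eqref{eq:taylor}, we have $a_\pm=1/t+O(s)$, $m=(1-\lambda)/t+O(s)$ and $\delta=(1-\lambda)\kappa s/6+O(s^2)$. Substitute these into \eqref{eq:twosided} and take square roots.
\end{proof}

\subsection{Manifolds with Monotone Residual}

We can now identify the manifolds on which \eqref{eq:euclid} holds unchanged.

\begin{theorem}\label{th:rigid}
Fix any pair $0<t<s$.
\begin{enumerate}
\item[(i)] In the projection case, $r(t)\le r(s)$ holds for all $C,p,v$ if and only if $\dim\M=2$ or $\M$ has constant curvature. On these manifolds,
\begin{equation}\label{eq:pyth}
r(t)^2+d^2(z(t),z(s))\le r(s)^2.
\end{equation}
\item[(ii)] The inequality $r(t)\le r(s)$ holds for all $h,p,v$ if and only if $\M$ is isometric to a Euclidean space.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Necessity.} By scaling, the inequality holds for all pairs of stepsizes with ratio $\lambda$. Corollary~\ref{co:short} then shows that $R_v|_E$ is a multiple of the identity for every unit vector $v$.

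In case (ii), $R_vv=0$ forces $R_v=0$, so $\M$ is flat. In case (i), all planes containing $v$ have the same sectional curvature. Given two planes in $T_p\M$, some plane contains a nonzero vector of each. Hence the sectional curvature depends only on $p$. If $\dim\M\ge3$, it is constant by Schur's theorem.

\smallskip\noindent\emph{Sufficiency.} Case (ii) is \cite[Theorem~10.9]{Beck}. In case (i), put $x:=z(t)$ and $e:=\log_xz(s)$, and assume $e\ne0$. On a surface or a space form, $N:=\exp_x(e^\perp)$ is a complete totally geodesic hypersurface. Thus a geodesic that meets $N$ twice, or is tangent to it, is contained in it.

Let $\chi(\tau):=\ip{\log_x\gamma(\tau)}e$. By \eqref{eq:opt} at $z(t)$, we have $\chi(t)\le0$. By \eqref{eq:two} and \eqref{eq:opt} at $z(s)$, we have $\chi(s)\ge\|e\|^2>0$, so $\gamma$ is not contained in $N$. If $\chi(0)>0$, then $\chi$ has either two zeros in $(0,s)$ or a zero at which $\chi'$ vanishes. Both are impossible. Hence $\ip{\log_xp}e=\chi(0)\le0$, and \eqref{eq:cos} at the vertex $x$ gives \eqref{eq:pyth}.
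\end{proof}

\subsection{Large Step Sizes}

In Euclidean space, monotonicity implies that $r(t)$ has a limit in $[0,\infty]$. Inequality \eqref{eq:global} alone would allow permanent oscillation, which we now exclude in the projection case.

Let $\|v\|=1$, and let $b(q):=\lim_{\tau\to\infty}(d(q,\gamma(\tau))-\tau)$ be the Busemann function of $\gamma$. The limit is locally uniform, and $b$ is convex and $1$-Lipschitz. From each $q$ there issues a unit-speed ray along which $b$ decreases at unit rate \cite[Chapter~II.8]{BH}. The projection $\pi_\tau$ onto $\{b\le-\tau\}$ therefore moves $q$ along this ray by $\max\{\tau+b(q),0\}$. In particular, $\pi_\tau p=\gamma(\tau)$ and $\pi_{\tau'}\pi_\tau=\pi_{\tau'}$ for $0\le\tau\le\tau'$. It follows that the functions
\[
\sigma_\tau(q):=d(\pi_\tau q,\gamma(\tau))
\]
are $1$-Lipschitz and nonincreasing in $\tau$. They converge locally uniformly to a function $\sigma$, the asymptotic distance between the rays from $q$ and from $p$; compare \cite{Leeb}.

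\begin{theorem}\label{th:limit}
Let $S$ be the set of minimizers of $b$ on $C$. If $S=\varnothing$, then $r(t)\to\infty$ as $t\to\infty$. Otherwise, $\sigma$ has a unique minimizer on $S$, and $z(t)$ converges to it.
\end{theorem}

\begin{proof}
We first show that, uniformly on bounded sets,
\begin{equation}\label{eq:second}
\Psi_t(q):=d^2(q,\gamma(t))-(t+b(q))^2\longrightarrow\sigma(q)^2.
\end{equation}
Let $\max\{0,-b(q)\}\le\tau<t<T$. The angle at $\pi_tq$ between $q$ and $\gamma(t)$ is not acute, by \eqref{eq:opt}. Thus \eqref{eq:cos} gives $\Psi_t(q)\ge\sigma_t(q)^2$. For the opposite bound, \eqref{eq:cn} with $\theta=(t-\tau)/(T-\tau)$ gives
\[
d^2(\pi_\tau q,\gamma(t))\le\sigma_\tau(q)^2+(t-\tau)^2+\theta\big[d^2(\pi_\tau q,\gamma(T))-(T-\tau)^2\big].
\]
The last term tends to zero as $T\to\infty$, because $b(\pi_\tau q)=-\tau$. The triangle inequality through $\pi_\tau q$ then yields
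\[
d(q,\gamma(t))\le t+b(q)+\frac{\sigma_\tau(q)^2}{2(t-\tau)}.
\]
Squaring and choosing $\tau=\sqrt t$ proves \eqref{eq:second}.

The point $z(t)$ minimizes $d(\cdot,\gamma(t))-t$ on $C$. Hence every accumulation point of $z(t)$ as $t\to\infty$ lies in $S$. This settles the case $S=\varnothing$.

Otherwise, take $x\in S$ and $t\ge-b(x)$. For $q\in C$,
\[
d(q,\pi_tx)\ge b(q)+t\ge b(x)+t=d(x,\pi_tx).
\]
Thus $\PC(\pi_tx)=x$, and $d(z(t),x)\le d(\pi_tp,\pi_tx)\le d(p,x)$. So the arc is bounded. Moreover, $d(z(t),\gamma(t))\le d(x,\gamma(t))$ and $t+b(z(t))\ge t+b(x)\ge0$, whence $\Psi_t(z(t))\le\Psi_t(x)$. By \eqref{eq:second}, every accumulation point minimizes $\sigma$ on $S$.

On the convex set $S$, the function $\Psi_t$ differs from $d^2(\cdot,\gamma(t))$ by a constant. By \eqref{eq:cn} and \eqref{eq:second}, $\sigma^2$ is strongly convex there. The minimizer is therefore unique, and $z(t)$ converges to it.
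\end{proof}

\section{Consequences for Projected Gradient Methods}\label{sec:alg}

Write $z_k(\cdot)$ and $r_k(\cdot)$ for the arc and the residual at $p=p_k$ and $v=-\grad f(p_k)$. Theorem~\ref{th:global} converts a bound for a varying stepsize into a bound for any fixed one:
\begin{equation}\label{eq:transfer}
r_k(\tau)\le\max\{2,\tau/t_k\}\,r_k(t_k),\qquad\forall\,\tau>0.
\end{equation}
The backtracking scheme of \cite{FGGL} has $t_k\ge t_{\min}>0$. Its stopping test and its $O(1/\sqrt N)$ bound thus control the single measure $r_k(\tau)$, at the cost of the factor $\max\{2,\tau/t_{\min}\}$.

Theorem~\ref{th:global} also permits a search along the arc itself, where the accepted stepsizes may tend to zero. We treat $F:=f+h$, with $f$ of class $C^1$ and $F^*:=\inf F>-\infty$. A point $p$ is \emph{stationary} if $h(q)\ge h(p)-\ip{\grad f(p)}{\log_pq}$ for all $q$. By \eqref{eq:opt}, this means that its residual vanishes for one, and then for every, stepsize. The predicted decrease is
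\[
\Delta_k(\tau):=h(p_k)-h(z_k(\tau))-\ip{\grad f(p_k)}{\log_{p_k}z_k(\tau)}.
\]
By \eqref{eq:opt} and \eqref{eq:two}, $\Delta_k(\tau)\ge r_k(\tau)^2/\tau$. In the Euclidean projection case, the following rule is that of Bertsekas~\cite{Bertsekas}.

\begin{algorithm}[H]
\caption{Armijo Rule Along the Arc}\label{alg}
\begin{algorithmic}[1]
\State Take $\rho,\beta\in(0,1)$, $0<t_{\min}\le t_{\max}$ and $p_0\in\dom h$. Put $k=0$.
\State Take $\bar t_k\in[t_{\min},t_{\max}]$. If $r_k(\bar t_k)=0$, stop.
\State Let $t_k$ be the first $\tau$ among $\bar t_k,\beta\bar t_k,\beta^2\bar t_k,\dots$ with $F(z_k(\tau))\le F(p_k)-\rho\Delta_k(\tau)$.
\State Put $p_{k+1}:=z_k(t_k)$, increase $k$ by one, and go to Step 2.
\end{algorithmic}
\end{algorithm}

Let $g_k:=d(p_k,p_{k+1})/t_k$, and define the modulus
\[
\omega(p,\eta):=\sup\{\|P_{pq}\grad f(p)-\grad f(q)\|:\ q\in\dom h,\ d(p,q)\le\eta\}.
\]
The next result uses both halves of \eqref{eq:global}.

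\begin{theorem}\label{th:armijo}
Algorithm~\ref{alg} is well defined. Let $K\subseteq\dom h$ and $\varepsilon,\eta>0$ satisfy $\omega(p,\eta)\le(1-\rho)\beta\varepsilon/2$ for all $p\in K$. Then
\begin{equation}\label{eq:count}
\#\{k:\ p_k\in K,\ g_k\ge\varepsilon\}\le\frac{F(p_0)-F^*}{\rho\,\varepsilon\min\{t_{\min}\varepsilon,\beta\eta\}}.
\end{equation}
Moreover, every accumulation point of $\{p_k\}$ is stationary.
\end{theorem}

\begin{proof}
Integrating $\grad f$ along the segment from $p_k$ to $z_k(\tau)$ gives
\[
F(z_k(\tau))\le F(p_k)-\Delta_k(\tau)+r_k(\tau)\,\omega(p_k,r_k(\tau)).
\]
Hence a rejected stepsize $\tau$ satisfies
\begin{equation}\label{eq:reject}
\omega(p_k,r_k(\tau))>(1-\rho)\,r_k(\tau)/\tau.
\end{equation}
As $\tau\downarrow0$, the left side tends to zero by Lemma~\ref{le:prox}. By \eqref{eq:global}, the right side is at least $(1-\rho)r_k(\bar t_k)/\bar t_k>0$. So the search terminates.

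Suppose that $p_k\in K$ and $g_k\ge\varepsilon$. If $t_k=\bar t_k$, then $r_k(t_k)\ge t_{\min}\varepsilon$. Otherwise $\tau:=t_k/\beta$ was rejected. The right inequality in \eqref{eq:global} gives $r_k(\tau)/\tau\ge\beta\varepsilon/2$, so \eqref{eq:reject} forces $r_k(\tau)>\eta$. The left inequality then gives $r_k(t_k)>\beta\eta$. In both cases,
\[
F(p_k)-F(p_{k+1})\ge\rho\,g_k\,r_k(t_k)\ge\rho\,\varepsilon\min\{t_{\min}\varepsilon,\beta\eta\}.
\]
Since $F(p_k)$ is nonincreasing, summation proves \eqref{eq:count}.

If $K$ is bounded, a suitable $\eta$ exists for every $\varepsilon$. Thus $g_k\to0$ along every convergent subsequence. By \eqref{eq:global}, $r_k(t_{\max})\le t_{\max}g_k\to0$ along it. The limit is then a fixed point of the continuous map $p\mapsto J_{t_{\max}}(\exp_p(-t_{\max}\grad f(p)))$, and hence stationary.
\end{proof}

\begin{remark}
If $\grad f$ is uniformly continuous on $\dom h$, we may take $K=\dom h$. Then $g_k\to0$ even for unbounded iterates, as in the Euclidean theorem of \cite{CM}. If $\omega(p,\eta)\le L\eta^\nu$ with $\nu\in(0,1]$, the bound \eqref{eq:count} is $O(\varepsilon^{-1-1/\nu})$, with a constant that does not involve $\M$.
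\end{remark}

\section{Examples}\label{sec:ex}

We first show that the factor in Theorem~\ref{th:global} is optimal. The construction uses the fact that, at large scales, hyperbolic triangles look like tripods.

\begin{theorem}\label{th:sharp}
Fix $0<t<s$. The supremum of $r(t)/r(s)$ equals $2-t/s$ in each of the following settings:
\begin{enumerate}
\item[(i)] $\M=\mathbb P^n$ with $n\ge2$, and $C$ ranges over geodesic segments;
\item[(ii)] $\M=\mathbb H^2$, and $h$ ranges over positive multiples of the distance to a point.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\mathcal T$ be the metric tree formed by three half-lines with common origin $0$. Write $[x]_i$ for the point at distance $x$ from $0$ on the $i$th half-line. Give $\mathcal T\times\mathbb R$ the $\ell^2$ product distance $d_0$. Choose three distinct unit vectors $u_1,u_2,u_3$ at a point $o\in\mathbb H^2$, and for $L>0$ define
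\[
\iota_L([x]_i,y):=(\exp_o(Lxu_i),Ly)\in\mathbb H^2\times\mathbb R.
\]
By the hyperbolic law of cosines, $|d(\iota_La,\iota_La')-Ld_0(a,a')|$ is bounded independently of $L,a,a'$. Fix $a,a'$, and let $a_\theta$ be the point with parameter $\theta$ on the segment between them. Applying \eqref{eq:cn} with $z=\iota_La_\theta$, we find that the terms of order $L^2$ cancel. Hence
\begin{equation}\label{eq:approx}
d\big(\iota_La_\theta,\gamma_{\iota_La,\iota_La'}(\theta)\big)=O(\sqrt L)\qquad(L\to\infty),
\end{equation}
uniformly in $\theta\in[0,1]$. Put $\mu:=1/\lambda-1$.

(i) It suffices to work in $\mathbb P^2=\mathbb H^2\times\mathbb R$. Fix $\varepsilon\in(0,1)$. In $\mathcal T\times\mathbb R$, consider the segment
\[
c(x):=([-x]_1,\varepsilon x)\quad(-1\le x\le0),\qquad c(x):=([x]_2,\varepsilon x)\quad(0\le x\le1),
\]
and the point $y_s:=([\mu]_3,\mu/\varepsilon)$. The point with parameter $\lambda$ on the segment from $c(-1)$ to $y_s$ is $y_t:=(0,(1-\lambda)(\varepsilon^{-1}-\varepsilon))$. We compute
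\begin{align*}
d_0^2(y_s,c(x))&=\text{const}+2\mu(|x|-x)+(1+\varepsilon^2)x^2,\\
d_0^2(y_t,c(x))&=\text{const}-2(1-\lambda)(1-\varepsilon^2)x+(1+\varepsilon^2)x^2.
\end{align*}
Their unique minimizers are $x_s=0$ and $x_t=(1-\lambda)(1-\varepsilon^2)/(1+\varepsilon^2)$.

Now let $p:=\iota_Lc(-1)$ and $v:=s^{-1}\log_p\iota_Ly_s$. Let $C$ be the geodesic segment from $p$ to $\iota_Lc(1)$, with affine parametrization $c_L:[-1,1]\to C$. By \eqref{eq:approx},
\[
L^{-1}d(\gamma(\tau),c_L(x))\to d_0(y_\tau,c(x)),\qquad\tau\in\{t,s\},
\]
uniformly in $x$. The parameters of $z(t)$ and $z(s)$ therefore tend to $x_t$ and $0$. Thus $r(t)/r(s)\to1+x_t$, which tends to $2-\lambda$ as $\varepsilon\downarrow0$.

(ii) Omit the factor $\mathbb R$. Take $p:=\iota_L[1]_1$, $v:=s^{-1}\log_p\iota_L[\mu]_3$ and $h:=(L\mu/s)\,d(\cdot,\iota_L[1]_2)$. The mapping $J_\tau$ moves a point by $\tau L\mu/s$ toward $\iota_L[1]_2$, stopping there if it arrives. By \eqref{eq:approx}, both $\gamma(t)$ and $z(s)$ lie at distance $O(\sqrt L)$ from $o$. Since $\lambda\mu=1-\lambda$, the point $z(t)$ lies at distance $O(\sqrt L)$ from $\iota_L[1-\lambda]_2$. Hence $r(s)/L\to1$ and $r(t)/L\to2-\lambda$.
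\end{proof}

A single three-dimensional manifold shows that Corollary~\ref{co:local} is optimal for every ratio of stepsizes.

\begin{proposition}\label{pr:warped}
There is a Hadamard metric on $\mathbb R^3$ such that, for all $0<t<s$, the supremum of $\Theta_{\rm proj}$ over $(p,v)$ equals $2/\sqrt{3+t/s}$.
\end{proposition}

\begin{proof}
Let $\varphi$ be a nonconstant smooth convex function equal to $1$ on $(-\infty,0]$. The metric $dx_1^2+\varphi(x_1)^2dx_2^2+dx_3^2$ is complete and nonpositively curved, and $\int_0^\infty\varphi^{-2}<\infty$. By scaling, we may let $t\to\infty$ with $\lambda$ fixed. Take $p=(-t,0,0)$ and $v=\partial_1$.

The eigenvalue of $A_\tau$ on $\partial_3$ is $1/\tau$. In the direction $\partial_2$, the Jacobi equation is $j''=(\varphi''/\varphi)j$. A solution vanishing at $\gamma(\tau)$ is $j(x)=\varphi(x)\int_x^{\tau-t}\varphi^{-2}$. The corresponding eigenvalue of $A_\tau$ is
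\[
-\frac{j'(-t)}{j(-t)}=\Big(\int_{-t}^{\tau-t}\varphi^{-2}\Big)^{-1}.
\]
Hence $A_t=I/t$, and the eigenvalues of $tD$ on $v^\perp$ are $1-\lambda$ and $O(1/t)$. So $tm$ and $t\delta$ both tend to $(1-\lambda)/2$. By \eqref{eq:twosided}, $\Theta_{\rm proj}^2\to4/(3+\lambda)$.
\end{proof}

Finally, monotonicity fails for the feasible set in the experiments of \cite{FGGL}.

\begin{proposition}\label{pr:loewner}
Let $n\ge2$, $\alpha>0$ and $C=\{X\in\mathbb P^n:X\succeq\alpha I\}$. For all $0<t<s$, there are $p\in C$ and $v\in T_p\mathbb P^n$ with $r(t)>r(s)$.
\end{proposition}

\begin{proof}
Multiplying by $\alpha$ and appending an identity block reduce the claim to $\alpha=1$ and $n=2$. Let
\[
G:=\begin{pmatrix}\sqrt{3/2}&1/\sqrt2\\0&\sqrt2\end{pmatrix},\qquad
p=X:=GG^\top=\begin{pmatrix}2&1\\1&2\end{pmatrix}\succeq I,
\]
and $\gamma(\tau):=G\diag(e^\tau,e^{-L\tau})G^\top$. For fixed $\tau>0$, we have $\gamma(\tau)\to\diag(\frac32e^\tau,0)$ entrywise as $L\to\infty$. Eigenvalue clipping is continuous on symmetric matrices, so $z(\tau)\to Z(\tau):=\diag(\frac32e^\tau,1)$.

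Put $W:=Z(0)^{1/2}X^{-1}Z(0)^{1/2}$. Then $W_{11}=1$ and $W$ is not diagonal. By strict concavity of the logarithm,
\[
\frac{d}{d\tau}\Big|_{\tau=0}d^2(X,Z(\tau))=-2\ip{\log_{Z(0)}X}{Z'(0)}=2(\Log W)_{11}<2\log W_{11}=0.
\]
Thus $d(X,Z(\lambda\tau))>d(X,Z(\tau))$ for some small $\tau>0$. For large $L$ it follows that $r(\lambda\tau)>r(\tau)$. Rescaling $v$ gives the prescribed pair $t,s$.
\end{proof}

\section{Conclusion}\label{sec:con}

Of the two Euclidean monotonicity properties of the projected step, one holds on every Hadamard manifold. The other characterizes surfaces and space forms, and for proximal steps it characterizes Euclidean space. Its failure is limited by the optimal factors $2-t/s$ in general and $2/\sqrt{3+t/s}$ near stationary points. Residuals at different stepsizes can therefore be exchanged in stopping tests and line searches without any knowledge of the curvature. We have not determined the optimal global factor for particular intermediate cases, such as complex hyperbolic space or the fixed set $\{X\succeq\alpha I\}$. In both it is strictly larger than one.

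\end{document}
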